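\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}

\title{The Optimal H\"older Exponent of Non-Parametric Bayesian Calibration for Generic Models with Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution operator of non-parametric Bayesian calibration is Lipschitz in total variation and, under conditions on the contours of the model, weakly continuous. We determine how far these properties can be improved for a generic smooth model with $n$ inputs and $m<n$ outputs, provided $m$ exceeds an absolute constant. We take the prior and the test functions to be smooth, and work away from the zeros of the pushforward density of the prior. The operator is then Lipschitz for the metric dual to the H\"older--Zygmund space of an explicit order $\gamma(n,m)$, whenever this order is positive. On an open set of models, no larger order is possible. The formula for $\gamma$ has two branches, which cross at $m\approx\frac{18}{49}(n-m)^2$.
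\end{abstract}

\noindent\textbf{Keywords.} Bayesian calibration, disintegration of measures, generic maps, oscillatory integrals

\noindent\textbf{MSC codes.} 60A10, 62G05, 42B20, 58K30

\section{Introduction}\label{sec:intro}

The parameters of a computer model often vary from one trial of an experiment to the next, while only the model output can be observed. The Statistical Calibration Problem (SCP) asks for a distribution on the parameters that reproduces the observed output distribution. Its non-parametric Bayesian solution \cite{BJW,Shi} conditions a prior on each contour of the model and then mixes these conditional measures according to the data.

Prasadan, Estep, and Bingham \cite{PEB} study how this solution responds to a change in the trial-generating distribution (TGD) of the parameters. They show that it is $1$-Lipschitz in total variation (see also \cite{BJW}). Total variation is too strong to describe a TGD that concentrates at a point, so they also prove weak continuity, under assumptions on the contours and without a rate. This leaves a quantitative question. How weak can the metric on TGDs be made before the Lipschitz estimate is lost?

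A natural scale is given by the metrics $\zeta_\beta$ that compare two distributions on test functions with $\beta$ derivatives. Each of them metrizes weak convergence, and they become weaker as $\beta$ grows. The best $\beta$ is limited by the critical points of the model. A badly degenerate model can be improved by a small perturbation, so we ask about the loss that no perturbation removes.

Suppose the model has $n$ inputs and $m<n$ outputs, so that its contours have dimension $d=n-m$. Define the integers
\[
k_*=\max\{k\ge1: k(d+k)\le n\},\qquad c_*=\max\Big\{c\ge0:\binom{c+1}{2}\le m-1\Big\},
\]
and set
\begin{equation}\label{eq:gamma}
\gamma=\gamma(n,m)=\min\Big\{\frac{d-k_*}{2},\ \frac{d-1}{2}-\frac{c_*}{6}\Big\}.
\end{equation}
We prove that $\gamma$ is the optimal exponent whenever $\gamma>0$ and $m$ exceeds an absolute constant. The setting is that of smooth priors and test functions, away from the zeros of the pushforward density of the prior. For an open and dense set of models, the solution is Lipschitz in $\zeta_\gamma$, with no loss at the endpoint (Theorem~\ref{thm:upper}). For an open set of models, it is not Lipschitz in $\zeta_\beta$ for any $\beta>\gamma$ (Corollary~\ref{cor:optimal}). In the same range of dimensions, $\gamma$ is also the exact smoothness of the pushforward of a smooth, compactly supported density by a generic map $\RR^n\to\RR^m$.

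Several lines of earlier work are relevant. Aizenbud and Avni \cite{AA}, and Reiser \cite{Rei} over the reals, proved that flat algebraic maps whose fibers have rational singularities give continuous pushforward densities. Integrability is studied in \cite{GHS}. These are criteria for a given map, and they do not identify the generic order of smoothness. Non-degenerate stationary phase, used in the manner of Birch's rank condition \cite{Bir}, gives the generic order $(d-k_*-c_*)/2$. This falls short of \eqref{eq:gamma} by an amount of order $\sqrt m$.

The second branch of \eqref{eq:gamma} is related to Arnold's singularity index for generic $l$-parameter families of phases \cite{Arn}, which he suggested should grow like $\sqrt{2l}/6$. Uniform estimates for generic families with few parameters are due to Duistermaat \cite{Dui} and Colin de Verdi\`ere \cite{CdV}, and we borrow their idea of rescaling toward less degenerate singularities. Gressman \cite{Gre} proved optimal estimates, uniform under linear perturbations, for phases with non-degenerate third derivatives. The first branch comes from points where many outputs are critical at once. There we use the auxiliary function $\sum_j y_jQ_j$, as in \cite{CDMO}, together with dimension counts for systems of quadrics of the kind found in \cite{EP}. Most of the work lies in showing that no other degeneracy of a generic model, including any mixture of these two, does more harm.

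\section{Review of the SCP}\label{sec:review}

We write $QP$ for the pushforward of a measure $P$ by a map $Q$, and $P(f)=\int f\,dP$. The corank of a map at a point is the codimension of the image of its derivative. A point is regular if the corank is zero, and critical otherwise. The following assumptions hold throughout.

\begin{assumption}\label{as:domain}
The parameter space $\Lambda\subset\RR^n$ is nonempty and compact, it is the closure of its interior, and $\partial\Lambda$ has measure zero.
\end{assumption}

\begin{assumption}\label{as:model}
The model $Q$ belongs to $C^\infty(\RR^n,\RR^m)$, and its critical points in $\Lambda$ lie on finitely many manifolds of dimension less than $n$.
\end{assumption}

\begin{assumption}\label{as:prior}
The prior $P_p$ has a density $\rho_p\in C^\infty(\RR^n)$ that is positive in the interior of $\Lambda$ and zero elsewhere.
\end{assumption}

The space $C^\infty$ carries the topology of uniform convergence of all derivatives on compact sets. By Thom's transversality theorem \cite{GG}, Assumption~\ref{as:model} holds on an open dense set of maps, and it holds after almost every linear perturbation of a given map. We tacitly intersect sets of models with this open dense set.

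For a bounded measurable $f$, let $g_f$ be the density of $Q(f\rho_p\,d\lambda)$. By the co-area formula, for almost every $q$,
\[
g_f(q)=\int_{Q^{-1}(q)}\frac{f\rho_p}{\sqrt{\det J_QJ_Q^T}}\,ds.
\]
Put $\tilde\rho=g_1$ and $h_f=g_f/\tilde\rho$. Thus $h_f(q)$ is the prior mean of $f$ on the contour $Q^{-1}(q)$, and $|h_f|\le\|f\|_\infty$. We call a TGD $P$ on $\Lambda$ \emph{admissible} if $QP\ll QP_p$. Every TGD with a density is admissible. The SCP solution $\hat P$ for an admissible $P$ is given by \cite{PEB,Shi}
\begin{equation}\label{eq:scp}
\hat P(f)=\int h_f\,d(QP).
\end{equation}

Let $\Delta_j$, $j\ge0$, be the Littlewood--Paley projections. For $\beta>0$, the H\"older--Zygmund space $\cC^\beta$ has norm $\sup_j2^{j\beta}\|\Delta_j\varphi\|_\infty$. It is the usual H\"older space when $\beta$ is not an integer. It is an algebra, and it is locally preserved by composition with smooth maps on either side. For probability measures on $\Lambda$, define
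\[
\zeta_\beta(P,R)=\sup\{|P(\varphi)-R(\varphi)|:\|\varphi\|_{\cC^\beta(\RR^n)}\le1\}.
\]

\section{H\"older Continuity}\label{sec:upper}

Suppose that $g_f$ has a continuous version for every smooth $f$. Then \eqref{eq:scp} defines a probability measure $\hat P^*$ for any $P^*$ carried by $Q^{-1}(\{\tilde\rho>0\})$, admissible or not. This covers the Dirac measure at every regular interior point of $\Lambda$. Our main result compares $\hat P^*$ with the solution for an arbitrary admissible TGD.

\begin{theorem}[Generic Stability]\label{thm:upper}
There is an absolute constant $m_0$ with the following property. Let $n>m\ge m_0$ and suppose $\gamma=\gamma(n,m)>0$. There is an open dense set $\cG$ of models such that, for each $Q\in\cG$, there is an integer $M$ for which the following hold for every prior.
\begin{enumerate}
\item[(i)] For every smooth $f$, the density $g_f$ has a version with $\|g_f\|_{\cC^\gamma}\le C\|f\|_{C^M}$.
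\item[(ii)] Let $E\subset\{\tilde\rho>0\}$ be compact. For every probability measure $P^*$ on $\Lambda\cap Q^{-1}(E)$, every admissible $P$, and every smooth $f$,
\[
|\hat P(f)-\hat P^*(f)|\le C\|f\|_{C^M}\,\zeta_\gamma(P,P^*).
\]
\end{enumerate}
The constants depend only on $\Lambda$, $Q$, the prior, and $E$. Moreover, for every smooth $Q$, the set $\cG$ contains $Q+\Pi$ for almost every polynomial map $\Pi$ of degree at most three.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (ii) supplies a rate for the weak convergence studied in \cite[Section 4]{PEB}. It also applies to a smooth positive density truncated to $\Lambda$, provided the contours over $E$ avoid $\partial\Lambda$. Indeed, tapering that density near $\partial\Lambda$ does not change $h_f$ near $E$.

\section{Limits to Continuity}\label{sec:lower}

The obstructions to stability exist without any lower bound on $m$. They are felt by TGDs that stay close to a regular point, since a critical point elsewhere on the same contour is enough to cause them.

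\begin{theorem}[Persistent Obstructions]\label{thm:lower}
Let $n>m\ge1$, and let $\gamma_0$ be one of the numbers
\begin{enumerate}
\item[(a)] $\gamma_0=(d-k)/2$, where $k$ is an integer with $1\le k\le\min(k_*,d)$;
\item[(b)] $\gamma_0=(d-1)/2-c/6$, where $c$ is an integer with $1\le c\le\min(c_*,d-2)$.
\end{enumerate}
There is a nonempty open set of models, each of which has a smooth function $f$ and a regular interior point $\lambda^*$ with the following properties. The contour through $\lambda^*$ avoids $\partial\Lambda$. For every prior, every $\beta>\gamma_0$, and every neighborhood $U$ of $\lambda^*$,
\[
\sup_{P\ne R}\frac{|\hat P(f)-\hat R(f)|}{\zeta_\beta(P,R)}=\infty,
\]
where $P$ and $R$ range over TGDs with smooth densities supported in $U$. Also, $\tilde\rho\notin\cC^\beta$. In case (a) with $k=d$, there are TGDs with densities that converge weakly to $\delta_{\lambda^*}$ and whose SCP solutions do not converge.
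\end{theorem}

\begin{corollary}[Optimality]\label{cor:optimal}
Let $n>m\ge m_0$. If $\gamma>0$, then neither part of Theorem~\ref{thm:upper} holds on a dense set of models with $\gamma$ replaced by a larger number. If $\gamma\le0$, then on a nonempty open set of models weak continuity fails at the Dirac measure of some regular interior point.
\end{corollary}

For TGDs that shrink to a point, the exponent becomes a rate of convergence.

\begin{corollary}[Rate at a Dirac Measure]\label{cor:rate}
In the setting of Theorem~\ref{thm:upper}, let $Q\in\cG$, let $\lambda^*$ be a regular interior point, and let $P^*=\delta_{\lambda^*}$. Let $P_\sigma$ be uniform on the ball of radius $\sigma$ about $\lambda^*$. If $\gamma\ne2$, then for smooth $f$,
\[
\hat P_\sigma(f)-\hat P^*(f)=O(\sigma^{\min(\gamma,2)})\qquad(\sigma\to0).
\]
If $\gamma<2$, then on a nonempty open subset of $\cG$ this order is attained for some $\lambda^*$ and $f$.
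\end{corollary}

These results are proved in Appendix~\ref{app:lower}.

\section{Examples}\label{sec:examples}

The open sets in Theorem~\ref{thm:lower} consist of small perturbations of two polynomial models. In each model, $Q_0^{-1}(0)$ is compact, contains regular points, and has the origin as its only critical point. After an affine change of parameters, we may suppose that it lies in the interior of $\Lambda$.

\subsection{Many Outputs Critical at Once}

Write $\lambda=(z,v)\in\RR^{d+k}\times\RR^{m-k}$. The inequality $k(d+k)\le n$ says exactly that $v$ has room for $k-1$ disjoint blocks of coordinates $v^{(2)},\dots,v^{(k)}\in\RR^{d+k}$. Set
\begin{equation}\label{eq:modelA}
Q_0(z,v)=\Big(|z|^2-|z|^4,\ \big(|z|^2z_j+\langle v^{(j)},z\rangle\big)_{j=2}^k,\ v\Big).
\end{equation}
The zero contour consists of the origin and a regular $d$-sphere. On some nearby contours the origin opens into a small component, which takes prior mass away from the sphere.

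\subsection{One Output with a Degenerate Hessian}

Write $\lambda=(u,z,v)\in\RR^{d+1-c}\times\RR^c\times\RR^{m-1}$, and label $\binom{c+1}2$ of the coordinates of $v$ as $v_{ij}$, $1\le i\le j\le c$. Set
\begin{equation}\label{eq:modelB}
Q_0(u,z,v)=\Big(|u|^2+\sum_i(z_i^3+z_i^4+v_{ii}z_i)+\sum_{i<j}v_{ij}z_iz_j,\ v\Big).
\end{equation}
The only nonzero critical point of $z^3+z^4$ has a negative critical value. Hence the origin is the only critical point on the zero contour.

\subsection{Comparing the Two}

If $d\to\infty$ and $m/d^2\to\theta\in(0,2)$, then \eqref{eq:gamma} gives
\[
\frac{\gamma(n,m)}{d}\longrightarrow
\begin{cases}
\dfrac12-\dfrac{\sqrt{2\theta}}6,&\theta\le 18/49,\\[2mm]
\dfrac{3-\sqrt{1+4\theta}}4,&\theta\ge18/49.
\end{cases}
\]
Thus \eqref{eq:modelB} is the worst persistent model when there are relatively few outputs, and \eqref{eq:modelA} takes over when there are more. For $m\ge m_0$, the smallest positive exponent is $1/2$, and it occurs when $(d-1)(2d-1)\le n<2d^2$.

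\section{Discussion}

For models with many outputs, the generic stability of the SCP is decided by the two dimensions alone. The constant $m_0$ given by our argument is effective but very large, and we have not tried to reduce it. For smaller $m$, Theorem~\ref{thm:lower} still bounds the exponent from above, and the remark after Lemma~\ref{lem:generic} bounds it from below by $(d-k_*-c_*)/2$. We do not determine it exactly there. Terms of degree four and higher then matter, as the tables in \cite{Arn} show.

Our estimate tests the solution against smooth functions. We do not obtain the optimal modulus when the solutions themselves are compared in a Wasserstein distance. We also leave open the behavior at zeros of $\tilde\rho$, and on contours that meet the boundary of a truncated prior.

Finally, the last assertion of Theorem~\ref{thm:lower} does not contradict \cite{PEB}. Assumption 6 of that paper requires every contour to be transverse to $\partial\Lambda$, and a smooth model violates this where $Q_1$ is maximal on $\partial\Lambda$. Our examples show that it is not enough to impose the condition only on contours near the limit.

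\appendix

\section{Proofs for section \ref{sec:upper}}\label{app:upper}

We use two estimates that are required to survive perturbation. A smooth function $F\colon\RR^N\to\RR$ \emph{has decay $\tau$} at $0$ if there are a ball $B$ about $0$, a neighborhood $\cU$ of $F$ in $C^\infty$, and constants $C,M$ such that
\[
\Big|\int e^{itG(x)}a(x)\,dx\Big|\le Ct^{-\tau}\|a\|_{C^M}
\]
for all $G\in\cU$, $a\in C_c^\infty(B)$, and $t\ge1$.

A smooth map $\phi\colon\RR^r\to\RR^k$ \emph{has regularity $\beta$} at $0$ if, for each compact $\Omega\subset\RR^k\setminus\{0\}$, there are a ball $B$ about $0$, a neighborhood $\cU$ of $\phi$, and constants $C,M$ such that
\begin{equation}\label{eq:reg}
\Big|\iint e^{it\omega\cdot(G(x)-q)}a(x,\omega)\,dx\,d\omega\Big|\le Ct^{-k-\beta}\|a\|_{C^M}
\end{equation}
for all $G\in\cU$, $q\in\RR^k$, $t\ge1$, and smooth $a$ supported in $B\times\Omega$.

Both properties depend only on the germ at $0$. Appendix~\ref{app:osc}, which is independent of the rest of the proofs, gives two criteria for them (Lemmas~\ref{lem:flag} and~\ref{lem:quadrics}). Here we show that one of the two applies at each critical point of a generic model. Put
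\[
\ell=\max\{3(k_*-1),c_*\},\qquad \Phi(s,c)=s(d+1+s)+\binom{c+1}2.
\]
Then $\gamma=(d-1)/2-\ell/6$, and $\ell\ge c_*\to\infty$ as $m\to\infty$, uniformly in $n$. We take $m_0$ large enough that $c_*>50$.

\begin{lemma}\label{lem:arith}
Suppose $c_*>50$.
\begin{enumerate}
\item[(i)] If $s,c\ge0$ are integers and $\Phi(s,c)\le m-1$, then $s+c\le\ell$.
\item[(ii)] If $c_*>3(k_*-1)$, then $c_*\le d-2$, and hence $\gamma>2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any integer $l>3(k_*-1)$ satisfies $k_*+1\le(l+5)/3$. The maximality of $k_*$ then gives
\begin{equation}\label{eq:nbound}
n<\frac{(l+5)d}3+\frac{(l+5)^2}9.
\end{equation}
For (i), let $l=s+c$. If $c\le d+1$, then $\Phi(s,c)\ge\binom{l+1}2$, so $l\le c_*$. Otherwise $d<l$, and
\[
n>\Phi(s,c)\ge sd+s^2+\frac{(l-s)^2}2\ge\frac{l^2}2-\frac{(l-d)^2}6=\frac{l^2+ld}3-\frac{d^2}6.
\]
If $l>\ell$, this inequality and \eqref{eq:nbound} give $l^2/18<(25l+25)/9$. Thus $l\le50$, a contradiction.

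For (ii), suppose $d\le c_*+1$. Using $\binom{c_*+1}2<n$ and \eqref{eq:nbound} with $l=c_*$, we get $c_*^2-47c_*-80<0$. This is false for $c_*>50$.
\end{proof}

Let $J$ be the space of polynomial maps $\RR^n\to\RR^m$ of degree at most three without constant term. All the sets below are semialgebraic. Their dimensions can be counted fiberwise, and do not increase under projection or closure \cite[Section 2.8]{BCR}.

\begin{lemma}\label{lem:generic}
If $m_0$ is large enough and $n>m\ge m_0$, there is a closed semialgebraic set $\Sigma\subset J$ of codimension greater than $n$ with the following property. Every germ $\phi\colon(\RR^n,0)\to(\RR^m,0)$ whose cubic Taylor polynomial is outside $\Sigma$ has regularity $\gamma$.
\end{lemma}

\begin{proof}
We discard finitely many sets of codimension greater than $n$, and let $\Sigma$ be the closure of their union. Let $k$ be the corank of $\phi$ at $0$. Corank $k$ has codimension $k(d+k)$, so we discard $k>k_*$. The case $k=0$ is Lemma~\ref{lem:reduce}(a). Fix $\delta=10^{-4}$.

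\emph{Case 1: $3(k-1)>(1-\delta)\ell$.} Here $k$ is large when $m$ is large. Put $r=d+k$. From $kr\le n$ we get $(k-1)r<m\le(c_*+2)^2/2$. Since $c_*<3(k-1)/(1-\delta)$, it follows that $r\le5k$ for large $m$. Also $k_*-k<2\delta k$. Therefore, for large $m$,
\begin{equation}\label{eq:room}
n-kr<(k_*+1-k)(r+k_*+1)\le7k(2\delta k+1)<k^2/300.
\end{equation}

Fix the linear part of $\phi$. The quadratic part $A\colon\RR^r\to\RR^k$ of the reduced germ in Lemma~\ref{lem:reduce}(d) is then a surjective linear function of the remaining coefficients. We bound the codimension of the set of $A$ that fail each hypothesis of Lemma~\ref{lem:quadrics}.

For fixed $\omega\ne0$, the condition that $\omega\cdot A$ has a kernel of dimension $c$ has codimension $\binom{c+1}2$. So (A1) fails in codimension at least $k^2/200-k$.

For fixed $x\ne0$, the $k\times r$ matrix $A(x,\cdot)$ is arbitrary. So (A2) fails in codimension at least $k^2/4-5k$.

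Now fix a subspace $W$ as in (A3). The restrictions to $W$ of the cubics $y\cdot A(x)$ include all products $\eta\xi\xi'$, where $\eta$ ranges over one space of linear forms on $W$ and $\xi,\xi'$ range over another. Both spaces have dimension at least $k/10$. Choose a basis of each with distinct leading variables. The products then have at least $(k/10)^3/6$ distinct leading monomials. Since $W$ depends on at most $(r+k)^2/4\le9k^2$ parameters, (A3) fails in codimension at least $(k/10)^3/6-9k^2$.

For large $k$, all three bounds exceed $k^2/300$. By \eqref{eq:room} we may discard the corresponding jets. The remaining germs have regularity $(d-k)/2\ge\gamma$ by Lemmas~\ref{lem:quadrics} and~\ref{lem:reduce}(d).

\emph{Case 2: $3(k-1)\le(1-\delta)\ell$.} For a unit vector $\omega$ with $\omega\cdot D\phi(0)=0$, put
\[
F(x,y)=(\omega+y)\cdot\phi(x),\qquad y\in Y=\omega^\perp.
\]
Write $b=m-1$ and $N=n+b$. For fixed $\omega$, the equation $\omega\cdot D\phi(0)=0$ imposes $n$ linear conditions on $J$. Subject to them, the quadratic and cubic parts of $F$ are arbitrary forms of degree at most one in $y$. As $\omega$ has $m-1$ parameters, we may discard any condition of codimension at least $m$ on this pair of forms.

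Consider a flag $W\subset L$ of $F$, as defined before Lemma~\ref{lem:flag}. Let
\[
l=\dim L,\qquad w=\dim W,\qquad s=\dim(L\cap Y),\qquad c=l-s.
\]
Quadratic forms that vanish on $Y$ and have $L$ in their kernel are forms on $\RR^N/L$ that vanish on a subspace of dimension $b-s$. The subspace $L$ depends on $s(b-s)+c(N-l)$ parameters. So the existence of $L$ has codimension at least
\[
\binom{N+1}2-\binom{b+1}2-\binom{N-l+1}2+\binom{b-s+1}2-s(b-s)-c(N-l)=\Phi(s,c).
\]

The cubic part restricts to an arbitrary cubic on $L$ of degree at most one along $L\cap Y$. Put $s'=\dim(W\cap Y)$ and $c'=w-s'$, and take coordinates on $L$ adapted to both $W$ and $L\cap Y$. The flag condition removes every monomial that involves a coordinate along $W$. The number of such monomials is at least
\[
s'\binom{c+1}2+\sum_{i=c-c'+1}^c\binom{i+1}2\ \ge\ \frac{s'c^2}2+\frac{c'c^2}6\ \ge\ \frac{wc^2}6.
\]
Here we used that the average of $\binom{i+1}2$ over $1\le i\le c$ is $(c+1)(c+2)/6$. Given $L$, the subspace $W$ has at most $wl$ parameters. After discarding, we may therefore assume that every flag, for every $\omega$, satisfies
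\begin{equation}\label{eq:flagcount}
\Phi(s,c)\le m-1,\qquad \Phi(s,c)+w(c^2/6-l)\le m-1.
\end{equation}
By Lemma~\ref{lem:arith}(i), $l\le\ell$.

We claim that $l+2w<\ell$ whenever $w\ge1$. Suppose not. The Hessian kernel of $F$ meets $Y$ in $\{y\in Y:y\cdot D\phi(0)=0\}$, so $s\le k-1$. Hence
\[
\ell\le l+2w\le3(s+c)\le(1-\delta)\ell+3c.
\]
Thus $c\ge\delta\ell/3$, and $c^2/6\ge13l$ for large $m$. It follows that
\[
\Phi(s,c+3w)-\Phi(s,c)\le3w(c+3w)\le12wl\le w(c^2/6-l).
\]
By \eqref{eq:flagcount}, $\Phi(s,c+3w)\le m-1$. Lemma~\ref{lem:arith}(i) now gives $l+3w\le\ell$, contradicting $l+2w\ge\ell$.

Lemma~\ref{lem:flag} therefore shows that $F$ has decay $N/2-\ell/6=m+\gamma$. By Lemma~\ref{lem:reduce}(e), $\phi$ has regularity $\gamma$.
\end{proof}

We remark that the first inequality in \eqref{eq:flagcount} can be arranged for every $m$ and every corank. It bounds the dimension of the Hessian kernel of $F$ by $k_*-1+c_*$. Lemma~\ref{lem:reduce}(c) and (e) then give the classical exponent $(d-k_*-c_*)/2$ in all dimensions.

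\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cG$ consist of the models for which the cubic Taylor polynomial of $Q(\lambda+\cdot)-Q(\lambda)$ avoids $\Sigma$ at every $\lambda\in\Lambda$. This set is open, since $\Lambda$ is compact and $\Sigma$ is closed. For any smooth $Q$, the map sending $(\lambda,\Pi)$ to the corresponding Taylor polynomial of $Q+\Pi$ is a submersion onto $J$. The preimage of $\Sigma$ is thus a finite union of manifolds of codimension greater than $n$, and its projection to the space of $\Pi$ is null. This proves density and the last assertion.

Let $Q\in\cG$. For $j\ge1$, the multiplier of $\Delta_j$ is $\psi(2^{-j}\xi)$, with $\psi$ even and supported in an annulus. With $t=2^j$,
\[
\Delta_jg_f(q)=(2\pi)^{-m}t^m\iint e^{it\omega\cdot(Q(\lambda)-q)}f(\lambda)\rho_p(\lambda)\psi(\omega)\,d\lambda\,d\omega.
\]
A finite partition of unity on $\Lambda$, Lemma~\ref{lem:generic}, and \eqref{eq:reg} bound this by $Ct^{-\gamma}\|f\|_{C^M}$. The term $j=0$ is bounded by $C\|f\|_\infty$. This proves (i).

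For (ii), take a smooth $0\le\chi\le1$ that equals one on $E$ and has compact support in $\{\tilde\rho>0\}$. By (i), $\|\chi h_f\|_{\cC^\gamma}\le C\|f\|_{C^M}$. Since $P^*(1-\chi\circ Q)=0$, formula \eqref{eq:scp} gives
\[
|\hat P(f)-\hat P^*(f)|\le\big|(P-P^*)((\chi h_f)\circ Q)\big|+\|f\|_\infty\,(P-P^*)(1-\chi\circ Q).
\]
Each term is at most $C\|f\|_{C^M}\zeta_\gamma(P,P^*)$.
\end{proof}

\section{Proofs for section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q$ be close to \eqref{eq:modelA} in case (a), or to \eqref{eq:modelB} in case (b). Below we find a small fixed ball $B$ about the origin and a critical point $\lambda_0$ of $Q$, with $\lambda_0\to0$ as $Q\to Q_0$. With $q^*=Q(\lambda_0)$, this will be the only critical point of $Q^{-1}(q^*)$ in $B$.

Granting this, compactness and the implicit function theorem give the following. The contour $\Lambda\cap Q^{-1}(q^*)$ avoids $\partial\Lambda$, it is regular away from $\lambda_0$, and it contains a point $\lambda^*\notin\overline B$. Take $f\in C_c^\infty(B)$ with $0\le f\le1$ and $f=1$ near $\lambda_0$. Then $g_{1-f}$ is smooth and positive near $q^*$, and there
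\begin{equation}\label{eq:gh}
\tilde\rho=g_f+g_{1-f},\qquad g_f=g_{1-f}\,\frac{h_f}{1-h_f}\quad\text{a.e.}
\end{equation}
We will show that $h_f$ has no $\cC^\beta$ version near $q^*$ for $\beta>\gamma_0$. It is enough to treat non-integer $\beta$. By \eqref{eq:gh}, this also gives $\tilde\rho\notin\cC^\beta$.

To see that it implies the assertion about $\zeta_\beta$, suppose that the supremum in the theorem is finite for some $U$, which we may take to be an interior ball. Put $H=h_f\circ Q$ and $\|\psi\|_*=\sup\{|\int\varphi\psi|:\|\varphi\|_{\cC^\beta}\le1\}$. Every $\psi\in C_c^\infty(U)$ with integral zero is a multiple of a difference of smooth probability densities in $U$. Hence $|\int H\psi|\le C\|\psi\|_*$. Subtracting a multiple of a fixed bump function extends this to all $\psi\in C_c^\infty(U)$.

Take $\psi$ to be a cutoff $\chi\in C_c^\infty(U)$ times a translate of the kernel of $\Delta_j$. Multiplication by $\chi$ is bounded on $\cC^\beta$, so $\|\psi\|_*\le C2^{-j\beta}$. Thus $\chi H\in\cC^\beta$. Near $\lambda^*$, the map $Q$ is a projection in suitable coordinates, so $h_f$ would have a $\cC^\beta$ version near $q^*$.

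\emph{Case (a).} Split $Q=(Q',Q'')$, with $Q'$ the first $k$ components. Near the origin, $Q$ has corank $k$ exactly where the Schur complement
\[
\partial_zQ'-\partial_vQ'(\partial_vQ'')^{-1}\partial_zQ''
\]
vanishes. For $Q_0$, it vanishes at the origin, with surjective derivative $(z,v)\mapsto(2z,v^{(2)},\dots,v^{(k)})$. So it has a zero $\lambda_0$ near the origin for every $Q$ near $Q_0$.

There is a vector $\omega$ close to $(1,0,\dots,0)$ with $\omega\cdot DQ(\lambda_0)=0$. The function
\[
\Psi=\omega\cdot(Q-q^*)+|Q-q^*|^2
\]
vanishes at $\lambda_0$ together with its gradient. For $Q_0$, its Hessian at the origin is $2I$. Hence $\Psi(\lambda)\ge|\lambda-\lambda_0|^2/2$ on a fixed ball $B$. So $\lambda_0$ is the only point of its contour in $B$. Moreover, $g_f$ and $h_f$ vanish near $q^*$ on the open ball
\[
O=\{q:\omega\cdot(q-q^*)+|q-q^*|^2<0\},
\]
whose boundary contains $q^*$.

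Consider a box about $\lambda_0$ with sides of order $\epsilon^{1/2}$ in the $d+k$ directions of $\ker DQ(\lambda_0)$, and of order $\epsilon$ in the other $m-k$ directions. Its image lies within $O(\epsilon)$ of $q^*$. So for some $\kappa>0$ and all small $\epsilon$,
\begin{equation}\label{eq:mass}
\int_{|q-q^*|\le\epsilon}g_f(q)\,dq\ge\kappa\,\epsilon^{m+(d-k)/2}.
\end{equation}
A $\cC^\beta$ version of $h_f$ would have zero Taylor polynomial at $q^*$, because it vanishes on $O$. Then \eqref{eq:gh} would give $g_f=O(|q-q^*|^\beta)$, contradicting \eqref{eq:mass}.

If $k=d$, then \eqref{eq:mass} and \eqref{eq:gh} give $\kappa'>0$ such that $\{h_f\ge\kappa'\}$ has positive measure in every neighborhood of $q^*$. The same is true of $\{h_f=0\}$. As $Q$ is a submersion at $\lambda^*$, the preimages of both sets have positive measure in every ball about $\lambda^*$. Alternate between the uniform distributions on these two preimages within shrinking balls. The TGDs converge to $\delta_{\lambda^*}$, while $\hat P(f)$ is alternately zero and at least $\kappa'$.

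\emph{Case (b).} Near the origin, use $x=(u,z)$ and $v=(Q_2,\dots,Q_m)$ as coordinates. Consider the map formed by $\nabla_xQ_1$ and the Schur complement of the $u$-block in $\partial_x^2Q_1$. For $Q_0$, it vanishes at the origin, and its derivative has components $2u$, $v_{ii}$, $6z_i$, and $v_{ij}$ for $i<j$. This derivative is surjective, so the map has a zero $\lambda_0=(x^*,v^*)$ near the origin for every $Q$ near $Q_0$.

By the Morse lemma with parameters, on a fixed small ball and in coordinates centered at $x^*$,
\[
Q_1(\cdot,v^*)-q_1^*=|u|^2+G(z),\qquad G=T+O(|z|^4).
\]
Here $T$ is a cubic form, and $G$ is $C^4$-close to $\sum(z_i^3+z_i^4)$. If $B$ is small enough, then $|\nabla G(z)|\ge\kappa|z|^2$ there. So $\lambda_0$ is the only critical point of its contour in $B$.

There are $d+1-c\ge3$ variables $u$. By stationary phase in these variables, the Fourier transform of $g_f$ in $q_1$ is $O(|t|^{-3/2})$, uniformly in $v$. Hence $g_f$ is bounded, and $h_f$ is bounded away from one near $q^*$.

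Suppose that $h_f$ has a $\cC^\beta$ version near $q^*$. By \eqref{eq:gh}, $\chi g_f\in\cC^\beta$ for a cutoff $\chi$ equal to one near $q^*$. For almost every $v$, and then by continuity for $v=v^*$,
\[
\int e^{it(q_1-q_1^*)}(\chi g_f)(q_1,v)\,dq_1=\int e^{it(Q_1(x,v)-q_1^*)}a(x,v)\,dx,
\]
where $a$ is smooth and $a(x^*,v^*)>0$. Call this quantity $I(t)$ at $v=v^*$. Fix a nonzero $\psi\ge0$ in $C_c^\infty((1,2))$. All moments of $\hat\psi$ vanish, so the left-hand side gives
\begin{equation}\label{eq:LP}
\int\psi(t/t_0)I(t)\,dt=O(t_0^{-\beta})\qquad(t_0\to\infty).
\end{equation}

On the right-hand side, integration in $u$ gives
\[
I(t)=t^{-(d+1-c)/2}\int e^{itG(z)}b_t(z)\,dz.
\]
The $b_t$ have a common compact support, they are bounded in every $C^M$, and $b_t(0)\to b\ne0$. Substitute $z=t^{-1/3}\xi$ and decompose smoothly into shells $|\xi|\asymp2^j$. By the gradient bound and integration by parts, the $j$th shell contributes $O(2^{-j})$ to the $\xi$-integral, uniformly in $t$. Since $(d+1-c)/2+c/3=1+\gamma_0$, we obtain
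\[
t^{1+\gamma_0}I(t)\to b\,\mathcal A(T),\qquad \mathcal A(T)=\lim_{j\to\infty}\int e^{iT(\xi)}\vartheta(2^{-j}\xi)\,d\xi,
\]
where $\vartheta$ is a product of one-variable cutoffs equal to one near zero.

The same shell bound makes the last limit uniform for $T$ near $\sum\xi_i^3$, so $\mathcal A$ is continuous there. Also $\mathcal A(\sum\xi_i^3)=(\Gamma(1/3)/\sqrt3)^c\ne0$. Hence $\mathcal A(T)\ne0$ for $Q$ near $Q_0$. The integral in \eqref{eq:LP} is then asymptotic to a nonzero multiple of $t_0^{-\gamma_0}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
If $c_*>3(k_*-1)$, then $\gamma>0$ and $c_*\le d-2$ by Lemma~\ref{lem:arith}(ii). Apply case (b) with $c=c_*$. Otherwise $\gamma=(d-k_*)/2$, and we apply case (a) with $k=\min(k_*,d)$. For part (ii) of Theorem~\ref{thm:upper}, take $E$ to be a small closed ball about $q^*$, on which $\tilde\rho\ge g_{1-f}>0$.
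\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $\gamma\ne2$ and $|x|\le1$, the symmetric second difference of $\varphi\in\cC^\gamma$ with step $x$ is at most $C\|\varphi\|_{\cC^\gamma}|x|^{\min(\gamma,2)}$. Since $P_\sigma$ is symmetric about $\lambda^*$, we get $\zeta_\gamma(P_\sigma,P^*)=O(\sigma^{\min(\gamma,2)})$. Theorem~\ref{thm:upper} gives the upper bound.

If $\gamma<2$, then $\gamma=(d-k_*)/2$ by Lemma~\ref{lem:arith}(ii). Take $Q\in\cG$ in the open set of case (a), with $k=k_*$. Then $\hat P^*(f)=h_f(q^*)=0$, and $h_f\ge g_f/\|\tilde\rho\|_\infty\ge0$. The density of $QP_\sigma$ is at least a constant times $\sigma^{-m}$ on a ball about $q^*$ of radius comparable to $\sigma$. So \eqref{eq:mass} bounds $\hat P_\sigma(f)$ below by a constant times $\sigma^\gamma$.
\end{proof}

\section{Stable Oscillatory Integral Estimates}\label{app:osc}

We first record some standard reductions. We then prove a rescaling lemma and use it twice, once for cubic forms and once for systems of quadrics. A homogeneous polynomial and its symmetric multilinear form are denoted by the same letter.

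\begin{lemma}\label{lem:reduce}
Let $F\colon(\RR^N,0)\to(\RR,0)$ and $\phi\colon(\RR^r,0)\to(\RR^k,0)$ be smooth germs.
\begin{enumerate}
\item[(a)] Decay and regularity are invariant under smooth changes of coordinates in the source and linear changes in the target. Every $F$ has decay $0$. A submersion has every decay, or every regularity, respectively.
\item[(b)] If the restriction of $F$ to a linear subspace has decay $\tau$, then so does $F$.
\item[(c)] Suppose $DF(0)=0$, and let the Hessian have kernel $K$ and rank $p$. In suitable coordinates, $F=\sum_{i\le p}\pm u_i^2+G(z)$. Up to $O(|z|^4)$, the function $G$ is the restriction to $K$ of the cubic part of $F$. If $G$ has decay $\tau$, then $F$ has decay $p/2+\tau$.
\item[(d)] If $\phi$ is not a submersion, then in suitable coordinates $\phi(z,v)=(\phi'(z,v),v)$ with $D\phi'(0)=0$. We call $\phi'(\cdot,0)$ the reduced germ. Its quadratic part is that of $\phi$, restricted to the kernel of $D\phi(0)$ and projected to the cokernel. If the reduced germ has regularity $\beta$, then so does $\phi$.
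\item[(e)] Suppose that, for each unit vector $\omega$ with $\omega\cdot D\phi(0)=0$, the function $(\omega+y)\cdot\phi(x)$ on $\RR^r\times\omega^\perp$ has decay $k+\beta$. Then $\phi$ has regularity $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from a change of variables and integration by parts in $x$. Part (b) is Fubini's theorem, since restrictions to nearby parallel subspaces are small perturbations.

For (c), the Morse lemma with parameters puts every function near $F$ in the form $\sum\pm u_i^2+\tilde G(z)$ on a fixed ball. The coordinates and $\tilde G$ depend continuously on the function, with a finite loss of derivatives. By Parseval's formula,
\[
\int e^{it\sum\pm u_i^2}a(u,z)\,du=Ct^{-p/2}\int e^{-i\sum\pm\xi_i^2/(4t)}\hat a(\xi,z)\,d\xi.
\]
The last integral has $C^M$ norm in $z$ at most $C\|a\|_{C^{M+p+1}}$. Now apply the estimate for $\tilde G$.

For (d), use the last components of a nearby map as the coordinates $v$. Write $\omega=(\omega',\omega'')$ and $q=(q',q'')$ accordingly, and let $j=\dim v$. Where $|\omega'|\le|\omega''|$, the phase is non-stationary in $v$. After a partition of unity in $\omega$, we may thus assume that $\omega'$ stays away from zero. Integration in $\omega''$ produces an amplitude whose $C^M$ norm in $(z,\omega')$ is at most
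\[
C(1+t|v-q''|)^{-j-1}\|a\|_{C^{M+j+1}}.
\]
Apply the hypothesis for each $v$ and integrate in $v$. This gives the factor $t^{-(k-j)-\beta}t^{-j}$.

For (e), cover $\Omega$ by finitely many small cones $\{\sigma(\omega+y)\}$. For small $q$, the phase $(\omega+y)\cdot(G(x)-q)$ is a small perturbation of $(\omega+y)\cdot\phi(x)$. Apply the hypothesis, or (a), for each fixed $\sigma$. For the remaining $q$, shrink $B$ and $\cU$ so that $|G(x)-q|$ is bounded below, and integrate by parts in $\omega$.
\end{proof}

The \emph{vertex} of a homogeneous polynomial map $A$ is the subspace $\{v:\partial_vA\equiv0\}$.

\begin{lemma}\label{lem:scale}
Let $A$ be homogeneous of degree $p$ on $\RR^r$, $r\ge1$, with zero vertex. Let $\phi=A+O(|x|^{p+1})$, and let $S$ range over the nonzero polynomial maps of degree less than $p$ with $S(0)=0$.
\begin{enumerate}
\item[(i)] Let $p=3$ and let $A$ be scalar. If every $A+S$ has decay $\tau\ne r/3$, then $\phi$ has decay $\min(\tau,r/3)$.
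\item[(ii)] Let $p=2$ and let $A$ take values in $\RR^k$. If every $A+S$ has regularity $\beta\ne r/2-k$, then $\phi$ has regularity $\min(\beta,r/2-k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (ii), fix $\Omega$ and put $\tau=k+\beta$. The two proofs are then the same. For a smooth $G$, define
\[
\varrho_G(x)=\sum_{1\le|\alpha|<p}|\partial^\alpha G(x)|^{1/(p-|\alpha|)}.
\]
The family $\mathcal S=\{A+S:\varrho_{A+S}(0)=1\}$ is compact. So the assumed estimate holds with uniform constants on a neighborhood $\mathcal V$ of $\mathcal S$, for amplitudes supported in a ball of fixed radius $\eta$. After shrinking $\eta$ and $\mathcal V$, we also have $1/2\le\varrho\le2$ on this ball for every member of $\mathcal V$.

Let $G$ be close to $\phi$, and let $x$ lie in a small ball $B$. Then $\varrho=\varrho_G(x)$ is small. If $\varrho>0$, put
\[
G_x(u)=\varrho^{-p}\big(G(x+\varrho u)-G(x)\big).
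\]
We have $\varrho_{G_x}(u)=\varrho_G(x+\varrho u)/\varrho$, which equals one at $u=0$. On compact sets, the derivatives of $G_x$ of order $p$ are close to those of $A$, and its higher derivatives are small. Hence $G_x\in\mathcal V$ once $B$ and the neighborhood of $\phi$ are small enough. In particular, $\varrho_G$ stays within a factor of two of $\varrho_G(x)$ on $B(x,\eta\varrho_G(x))$.

Since the vertex is zero, the linear map $x\mapsto D^{p-1}A(x)$ is injective. The difference $D^{p-1}G-D^{p-1}A$ has a small Lipschitz constant on $B$. Therefore
\begin{equation}\label{eq:diam}
|x-x'|\le C\big(\varrho_G(x)+\varrho_G(x')\big),\qquad x,x'\in B.
\end{equation}

The function $\tilde\varrho=\max(\varrho_G,t^{-1/p})$ is slowly varying, uniformly in $G$ and $t$. By \cite[Theorem 1.4.10]{Hor}, there is a partition of unity subordinate to boundedly overlapping balls $B(x_i,\eta'\tilde\varrho(x_i))$, for a fixed $\eta'\le\eta$, whose derivatives of order $j$ are $O(\tilde\varrho(x_i)^{-j})$. By \eqref{eq:diam}, only boundedly many of the radii lie in each dyadic range.

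The balls with $\varrho_G(x_i)\le t^{-1/p}$ contribute $O(t^{-r/p})\|a\|_\infty$, by their volume. For any other ball, put $\varrho=\varrho_G(x_i)$ and rescale. The estimate for $G_{x_i}$ at frequency $t\varrho^p$ bounds its contribution by $C\varrho^r(t\varrho^p)^{-\tau}\|a\|_{C^M}$. In (ii), the rescaling replaces $q$ by $\varrho^{-p}(q-G(x_i))$, which is allowed. The sum over dyadic $\varrho\in[t^{-1/p},1]$ is geometric and is $O(t^{-\min(\tau,r/p)})\|a\|_{C^M}$.
\end{proof}

Let $F$ have a critical point at $0\in\RR^N$, with Hessian kernel $K$ and cubic part $T$. A \emph{flag} of $F$ is a pair of subspaces $W\subset L\subset K$ with $T(W,L,L)=0$. Its \emph{value} is
\[
\tau(W,L)=\frac N2-\frac{\dim L+2\dim W}6.
\]

\begin{lemma}\label{lem:flag}
If $\tau\le\tau(0,K)$, and $\tau<\tau(W,L)$ for every flag with $W\ne0$, then $F$ has decay $\tau$.
\end{lemma}

\begin{proof}
We use induction on $\dim K$. By Lemma~\ref{lem:reduce}(c), we may assume that $K=\RR^N$ and $F=T+O(|x|^4)$. If $T=0$, which includes the case $N=0$, then $\tau\le\tau(K,K)=0$ and there is nothing to prove.

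Otherwise, let $W_0$ be the vertex of $T$. Let $A$ be the restriction of $T$ to a complement of $W_0$, of dimension $r$. Then $A$ has zero vertex, and $\tau\le\tau(W_0,K)=r/3$. Choose $\tau'\in(\tau,\tau+1/6)$, different from $r/3$ and smaller than the value of every flag with $W\ne0$.

We check that each $A+S$ in Lemma~\ref{lem:scale}(i) has decay $\tau'$. This is clear if $S$ has a linear term. Otherwise $S$ is a nonzero quadratic form, with kernel $K'$ of dimension less than $r$. The flag $(0,K')$ has value at least $r/3+1/6>\tau'$. A flag $(W,L)$ of $A+S$ with $W\ne0$ gives the flag $(W+W_0,L+W_0)$ of $F$. The two have the same value, which thus exceeds $\tau'$. So the induction hypothesis applies to $A+S$.

Lemmas~\ref{lem:scale}(i) and~\ref{lem:reduce}(b) now show that $F$ has decay $\min(\tau',r/3)\ge\tau$.
\end{proof}

Near the largest corank, the flags alone do not give the optimal exponent. The next lemma rescales repeatedly until a quarter of the corank has been removed, and only then applies Lemma~\ref{lem:flag}.

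\begin{lemma}\label{lem:quadrics}
Let $k\ge2$ and $r=d+k$. Let $A\colon\RR^r\to\RR^k$ be a quadratic map with the following properties.
\begin{enumerate}
\item[(A1)] For each $\omega\ne0$, the form $\omega\cdot A$ has a kernel of dimension at most $k/10$.
\item[(A2)] For each $x\ne0$, the linear map $A(x,\cdot)$ has rank greater than $k/2$.
\item[(A3)] The cubic $y\cdot A(x)$ does not vanish identically on any subspace $W\subset\RR^r\times\RR^k$ whose two projections both have dimension at least $k/10$.
\end{enumerate}
Then every germ $A+O(|x|^3)$ has regularity $(d-k)/2$.
\end{lemma}

\begin{proof}
A \emph{section of depth $j$} is a map $A'=\pi\circ A|_X$, where $X\subset\RR^r$ has codimension $j$ and $\pi\colon\RR^k\to\RR^{k-j}$ is a linear surjection. Passing to it lowers the rank in (A2) by at most $2j$. So every section of depth at most $k/4$ has zero vertex.

Put $\beta=(d-k)/2+1/12$. We claim that $A'+S$ has regularity $\beta$ for every section $A'$ of depth $j\le k/4$ and every nonzero linear map $S$. The case $j=0$ and Lemma~\ref{lem:scale}(ii) then prove the lemma. We use downward induction on $j$, and put $i=j+\operatorname{rank}S>j$.

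Suppose first that $i\le k/4$. The quadratic part of the reduced germ of $A'+S$ is a section of depth $i$. By the induction hypothesis and Lemma~\ref{lem:scale}(ii), the reduced germ has regularity $\min(\beta,(d-k+i)/2)=\beta$. Lemma~\ref{lem:reduce}(d) gives the claim.

Now suppose that $i>k/4$. We use Lemma~\ref{lem:reduce}(e). For a unit vector $\omega$ with $\omega\cdot S=0$, the function to be considered is
\[
F(x,y)=\omega\cdot A'(x)+y\cdot Sx+y\cdot A'(x),\qquad (x,y)\in X\times\omega^\perp.
\]
It has $d+2(k-j)-1$ variables. Let $K$ be its Hessian kernel.

The space $K\cap\{y=0\}$ lies in the kernel of $\omega\cdot A'$, which has dimension at most $k/10+j$ by (A1). The space $K\cap\{x=0\}$ equals $\{y\in\omega^\perp:y\cdot S=0\}$, which has dimension $k-i-1$. The first of these facts gives
\[
\dim K\le (k/10+j)+(k-j-1)=1.1k-1.
\]

Suppose that some flag has $\dim L+2\dim W\ge3k-3$. Then $\dim W\ge0.95k-1$. Its projections to the $x$- and $y$-variables have dimensions at least
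\[
0.95k-1-(k-i-1)\ge0.2k\quad\text{and}\quad 0.95k-1-(k/10+j)\ge0.6k-1,
\]
respectively. Both are at least $k/10$. The cubic $y\cdot A'(x)=(\pi^Ty)\cdot A(x)$ vanishes on $W$, and $\pi^T$ is injective. This contradicts (A3).

Every flag therefore has $\dim L+2\dim W\le3k-4$. Its value is at least
\[
(k-j)+\frac{d-1}2-\frac{3k-4}6=(k-j)+\frac{d-k}2+\frac16>(k-j)+\beta.
\]
By Lemma~\ref{lem:flag}, $F$ has decay $(k-j)+\beta$. This proves the claim.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AA} A. Aizenbud and N. Avni, \emph{Representation growth and rational singularities of the moduli space of local systems}, Invent. Math., 204 (2016), pp. 245--316.
\bibitem{Arn} V. I. Arnold, \emph{Remarks on the stationary phase method and Coxeter numbers}, Russian Math. Surveys, 28 (1973), no. 5, pp. 19--48.
\bibitem{Bir} B. J. Birch, \emph{Forms in many variables}, Proc. Roy. Soc. London Ser. A, 265 (1962), pp. 245--263.
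\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BJW} T. Butler, J. Jakeman, and T. Wildey, \emph{Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems}, SIAM J. Sci. Comput., 40 (2018), pp. A984--A1011.
\bibitem{CDMO} Q. Chen, B. Dirks, M. Musta\c{t}\u{a}, and S. Olano, \emph{V-filtrations and minimal exponents for local complete intersections}, arXiv:2208.03277.
\bibitem{CdV} Y. Colin de Verdi\`ere, \emph{Nombre de points entiers dans une famille homoth\'etique de domaines de $\RR^n$}, Ann. Sci. \'Ecole Norm. Sup., 10 (1977), pp. 559--575.
\bibitem{Dui} J. J. Duistermaat, \emph{Oscillatory integrals, Lagrange immersions and unfolding of singularities}, Comm. Pure Appl. Math., 27 (1974), pp. 207--281.
\bibitem{EP} D. Evans and A. Pukhlikov, \emph{Birationally rigid complete intersections of high codimension}, arXiv:1803.02305.
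\bibitem{GHS} I. Glazer, Y. I. Hendel, and S. Sodin, \emph{Integrability of pushforward measures by analytic maps}, Algebr. Geom., 13 (2026), pp. 154--192.
\bibitem{GG} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.
\bibitem{Gre} P. T. Gressman, \emph{Uniform estimates for cubic oscillatory integrals}, arXiv:0707.2557.
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{PEB} A. Prasadan, D. Estep, and D. Bingham, \emph{Continuity of the solution of a non-parametric Bayesian statistical calibration procedure}, arXiv:2603.20665.
\bibitem{Rei} A. Reiser, \emph{Pushforwards of measures on real varieties under maps with rational singularities}, arXiv:1807.00079.
\bibitem{Shi} H. Shi, L. Yang, J. Chi, D. Bingham, T. Butler, D. Estep, and H. Wang, \emph{Nonparametric Bayesian calibration of computer models}, arXiv:2509.22597.
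\end{thebibliography}

\end{document}
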